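# Lipschitz Dueling Bandits without an Anchor: Instance-Optimal Regret from Local Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz dueling bandits in which two arms can be compared only if they lie within distance $\ell$. A common reference arm is then unavailable, and distant peaks must be compared through the poor arms between them. We determine the resulting regret, instance by instance and up to logarithmic factors. It is governed by packings of the near-optimal set in a discrete version of the Agmon metric $\inf\int\sqrt{f^\star-f}\,ds$. Our algorithm, RelayKO, attains this regret for an unknown and possibly non-differentiable bi-Lipschitz transfer function. A matching local lower bound holds even when that function is known. For zooming dimension $d_z$ and $T^{-1/2}\le\ell\le 1/2$, the minimax regret is
$$\tilde\Theta\Big(T^{\frac{d_z+1}{d_z+2}}+T\,(T\ell^2)^{-1/\max\{d_z,3\}}\Big).$$

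## 1 Introduction

Preference feedback is often available only for similar alternatives. A wearable device can be adjusted only slightly within one trial, and an online experiment may be limited to two close variants of a product. Different trials can take place anywhere in the design space, but each single comparison is local.

We model this by adding one constraint to the Lipschitz dueling bandit of Sharma, Jain, Aggarwal and Ghalme (2026): the two arms of a duel must be within distance $\ell$. Their algorithm attains regret $\tilde O(T^{(d_z+1)/(d_z+2)})$ by comparing every region with one reference arm. The constraint forbids exactly this step.

Two difficulties arise. First, distant good arms can be compared only along a chain of intermediate arms, so regions known to be bad can no longer be abandoned. Second, utility differences add up along a chain, but win probabilities do not, and the function that converts one into the other is unknown. This leads to our question:

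*What does it cost to find the global optimum from local duels, and must the learner know the transfer function?*

We answer both parts. To see what the cost should be, suppose the transfer function is known and the $i$-th link of a chain costs $g_i$ per duel. Using $n_i$ duels on that link gives total variance of order $\sum_i 1/n_i$. By Cauchy–Schwarz, accuracy $\eta$ then costs about $(\sum_i\sqrt{g_i})^2/\eta^2$. This suggests a metric on the arms, and from its packings we define a quantity $W_f(T)$.

We prove that regret $\tilde O(W_f(T))$ is achievable *without* knowing the transfer function. The algorithm uses one link as a ruler for measuring others, cancels measurement bias by random halving, and organizes the resulting long-range comparisons as a knockout tournament.

We then prove a matching lower bound around every $\frac12$-Lipschitz reward function, and deduce the minimax rate in the abstract. For $d_z<1$, even $\ell=1/2$ raises the regret to order $T^{2/3}$. For $1\le d_z\le3$, locality is free down to $\ell\approx T^{-(d_z-1)/(2d_z+4)}$. For $d_z\ge3$, it is free down to $\ell\approx T^{-1/(d_z+2)}$, the finest scale that zooming uses.

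## 2 Related Work

**Lipschitz and continuous dueling bandits.** The zooming dimension is due to Kleinberg, Slivkins and Upfal (2019), and Potfer and Perchet (2026) give instance-dependent bounds for scalar feedback. The closest work, Sharma et al. (2026), allows all duels. Local duels appear in gradient methods (Yue and Joachims, 2009; Kumagai, 2017; Chayti, El Bakkali and Saadi, 2026). These assume convexity or seek stationary points, so they never compare separated peaks.

**Comparison graphs.** For finitely many items and a known Bradley–Terry link, estimation error is governed by effective resistance (Hendrickx, Olshevsky and Saligrama, 2019). The exponent $2/3$ is familiar from partial monitoring, including linear dueling feedback on graphs (Kirschner, Lattimore and Krause, 2023). These results use a known observation model. Ours allows an unknown one and gives the dependence on $f$, $\ell$ and $T$ jointly.

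**Techniques we borrow.** Recovering cardinal utility from choice probabilities on a continuum goes back to Debreu (1958), and measurement by bisection is classical (Pfanzagl, 1968). Our halving scheme is a form of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Noisy knockout tournaments appear in Feige et al. (1994), and our harmonic bound for greedy pairing follows the analysis of greedy Steiner trees (Imase and Waxman, 1991). Agmon (1982) used the metric $\inf\int\sqrt V\,ds$ to study the decay of eigenfunctions. The cone perturbations in one case of our lower bound are standard; see, for example, Zhao (2026).

## 3 Problem Setup and Regret Definition

Let $\mathcal X=[0,1]^d$ with the sup norm. At time $t\le T$, the learner picks $(x_t,y_t)$ and observes an independent Bernoulli outcome with mean $\rho(f(x_t)-f(y_t))$. The first two assumptions are those of Sharma et al.

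**Assumption 3.1.** The reward $f$ is $1$-Lipschitz.

**Assumption 3.2.** The function $\rho:[-1,1]\to[0,1]$ satisfies $\rho(-z)=1-\rho(z)$, and $\lambda(z-z')\le\rho(z)-\rho(z')\le\Gamma(z-z')$ for $z\ge z'$, where $\lambda>0$.

**Assumption 3.3 (Local duels).** Every duel satisfies $\|x_t-y_t\|\le\ell$, where $0<\ell\le1/2$.

The learner knows $T,\ell,\lambda,\Gamma$, but not $f$ or $\rho$. Put $\kappa=\Gamma/\lambda$ and $L=1+\lceil\log_2T\rceil$. Constants $c,C$ depend only on $d,\lambda,\Gamma$. The notation $\tilde O$ hides these constants and powers of $L$, and never hides dependence on $\ell$ or $f$.

### 3.1 Regret and the Agmon Complexity

Let $x^\star$ maximize $f$. Write $f^\star=f(x^\star)$, $g=f^\star-f$ and $\mathcal S(r)=\{g\le r\}$. With $\Delta(x,y)=\rho(f(x)-f(y))-\frac12$, the regret is
$$R(T)=\sum_{t\le T}\big(\Delta(x^\star,x_t)+\Delta(x^\star,y_t)\big).$$
Note that $\lambda g\le\Delta(x^\star,\cdot)\le\Gamma g$. We say that $f$ has zooming dimension $d_z$ with constant $C_z$ if, for every $r\le1$, the set $\mathcal S(r)$ is covered by $C_zr^{-d_z}$ balls of radius $r$.

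A *link* is a pair $e=(y,y')$ with $\|y-y'\|\le\ell$. Its *increment* is $\delta(e)=f(y')-f(y)$. It has *depth at most $h$* if $g\le h$ at both ends. A *chain* is a sequence $z_0,\dots,z_n$ whose consecutive pairs are links. Define the metric
$$D_r(x,y)=\inf_{\text{chains from }x\text{ to }y}\ \sum_{i=1}^n\sqrt{g(z_{i-1})+g(z_i)+r}.$$
Let $s_0(r)=\sqrt r\,\lceil r/\ell\rceil$. If $\|x-y\|\ge r$, then $D_r(x,y)\ge s_0(r)$. Conversely, for an integer $b\ge1$, a straight chain gives
$$x\in\mathcal S(r),\ \|x-y\|\le br\quad\Longrightarrow\quad D_r(x,y)\le3b^{3/2}s_0(r).\tag{1}$$

A set is *$r$-separated* if its points are at norm distance at least $r$. Let $s_r(P)$ be the least $D_r$-distance between two points of $P$, with $s_r(P)=s_0(r)$ if $|P|=1$. The *Agmon complexity* $W_f(T)$ is defined by
$$H_f(r)=\sup_{\substack{P\subseteq\mathcal S(r)\\ r\text{-separated}}}\frac{|P|\,s_r(P)^2}{r^2},\qquad W_f(T)=\sup_{0<r\le1}\min\{Tr,\,H_f(r)\}.$$
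If all duels were allowed, $s_r(P)$ would be of order $\sqrt r$, and $H_f(r)$ would be the usual zooming term: a packing number divided by $r$.

**Lemma 3.4 (Change of scale).** Let $r\le R\le1$. If $P\subseteq\mathcal S(R)$ is $r$-separated, then $|P|\,s_R(P)^2\le9(3R/r)^dR^2H_f(R)$.

*Proof.* A maximal $R$-separated subset $P'$ satisfies $|P|\le(3R/r)^d|P'|$. If $|P'|\ge2$, then $s_R(P)\le s_R(P')$. Otherwise $s_R(P)\le3s_0(R)=3s_R(P')$ by (1). ∎

## 4 RelayKO: A Knockout Tournament of Relayed Duels

Put $K=4\kappa+10$. At resolution $r$, the algorithm holds a continuous function $G\le2$ that is meant to satisfy
$$g+r\le G\le K\max\{g,r\}.\tag{2}$$
This function identifies the candidate arms and prices the routes between them. The *weight* of a chain is $w=\sum_i\sqrt{G(z_{i-1})+G(z_i)}$. Let $\widehat D$ be the corresponding metric.

> **Algorithm 1: RelayKO**
>
> Set $G\equiv2$. For $r=1,\frac12,\frac14,\dots$ while $r\ge1/T$, run the following round.
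>
> 1. Let $A=\{x\in(r\mathbb Z)^d\cap\mathcal X:G(x)\le2Kr\}$, $J=1+\lceil\log_2|A|\rceil$ and $\eta=\lambda r/(2\kappa J)$.
> 2. Run a knockout tournament on $A$. In each stage, repeatedly pair the two $\widehat D$-closest unpaired players. A leftover player advances.
> 3. To play $x$ against $y$, take a chain from $y$ to $x$ of weight $w\le2\widehat D(x,y)$. If this would bring the round's total of $w^2$ above $Tr^3$, go to Cleanup. Otherwise let $v$ be the output of Relay with accuracy $\eta$. The winner is $x$ if $v\ge0$ and $y$ otherwise, with margin $|v|$.
> 4. For $x\in A$, follow the defeats from $x$ to the champion. Let $\gamma(x)$ be the sum of their margins divided by $\lambda$.
> 5. Replace $G(z)$ by $\min\{G(z),\ \min_{x\in A}(\gamma(x)+3r+\|z-x\|)\}$.
>
> **Cleanup.** Duel a minimizer of $G$ against itself until time $T$.

Relay uses two subroutines, which are constructed in Appendix A. Calibrate expresses each of several increments as a multiple of the increment of one link, the *ruler*. Sum does the same for their total. The factor $\Lambda=O(L)$ below comes from Lemma 5.2.

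> **Algorithm 2: Relay** (given a chain, $G$, $r$ and $\eta$)
>
> 1. Insert points so that $G$ changes by a factor of at most $2$ across each link. Put a link in class $a$ if its larger $G$-value lies in $(h_a/2,h_a]$, where $h_a=2^ar$. Let $a_0,\dots,a_1$ be the nonempty classes, of sizes $n_a$.
> 2. Set $\eta'=\eta/(CL)$, $w'=\sum_an_a\sqrt{h_a}$ and $B_a=3\sqrt K\Lambda w'/\sqrt{h_a}$.
> 3. Run Sum on each class with accuracy $\eta'$, obtaining $(M_a,e_a)$. Set $(N,u)=(M_{a_0},e_{a_0})$.
> 4. For $a=a_0+1,\dots,a_1$, clip $N$ to $[-B_{a-1},B_{a-1}]$. Run Calibrate on $u,e_a$ with accuracy $\eta'/B_a$, obtaining a ruler $u'$ and multiples $m,m'$. Set $(N,u)=(mN+m'M_a,u')$.
> 5. Estimate $\rho(\delta(u))-\frac12$ to within $\eta'/B_{a_1}$, and return $N$ times this estimate.

## 5 Regret Analysis for RelayKO

In the analysis we let the rounds continue past time $T$, which can only increase regret. The budget in step 3 ensures that all link counts and inverse accuracies are polynomial in $T$. So is the number of applications of Hoeffding's inequality. With confidence terms of order $L$, they all hold on an event $\mathcal E$ of probability at least $1-1/T$. The four lemmas below are stated on $\mathcal E$. Full proofs are in Appendix A.

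**Lemma 5.1 (Calibration).** Given links $e_1,\dots,e_n$ of depth at most $h$, and $\tau\le\min\{h,1\}$, Calibrate returns a link $e$ of depth at most $h$ and numbers $m_i\in[-1,1]$ with $|\delta(e_i)-m_i\delta(e)|\le\tau$. Its regret is $\tilde O(nh/\tau^2)$.

**Proof sketch.** Equal win probabilities mean equal increments, whatever $\rho$ is. We can therefore bisect the largest link in *utility* and find the binary digits of each ratio.

These errors may be biased. Adding $n$ of them directly would require $\tau=\eta/n$, at cost $n^3h/\eta^2$. The next lemma recovers the $n^2$ rate of a known transfer function.

**Lemma 5.2 (Summation).** Given $n$ links of depth at most $h$ with increments $\delta_i$, and $\eta\le\min\{h,1\}$, Sum returns a link $e$ of depth at most $h$ and a number $M$ with $|M|\le\Lambda n$ such that
$$\Big|\sum_i\delta_i-M\delta(e)\Big|\le\eta,\qquad\sum_i|\delta_i|\le\Lambda n|\delta(e)|+\eta.$$
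Its regret is $\tilde O(n^2h/\eta^2)$.

**Proof sketch.** Measure all links coarsely, keep a random half, measure these more finely, and repeat. Each error enters the estimate with a random sign that is drawn after the error is made.

**Lemma 5.3 (Relayed duel).** Suppose (2) holds and $\eta\le r$. On a chain of weight $w$ from $y$ to $x$, Relay returns $v$ with $|v-\theta(f(x)-f(y))|\le\eta$ for some $\theta\in[\lambda,\Gamma]$. Its regret is $\tilde O(w^2/\eta^2)$.

**Proof sketch.** Each depth class has its own ruler. Converting a large multiple of a cheap ruler to an expensive ruler could cost too much. Telescoping $(g+r)^{3/2}$ along the chain shows that multiples above $B_a$ are never needed.

**Lemma 5.4 (Gap envelope).** Inequality (2) holds initially, and a completed round restores it with $r/2$ in place of $r$.

**Proof sketch.** The factor $\theta$ varies between matches. Margins along a path of defeats are all nonnegative, however, so their sum still gives the gap up to a constant factor.

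**Theorem 5.5 (Regret bound).** Under Assumptions 3.1–3.3, RelayKO satisfies $\mathbb E[R(T)]=\tilde O(W_f(T))$.

**Proof sketch.** When $j$ players are unpaired, they form a packing, so the closest two can be compared at a $1/j$ share of the complexity. These shares sum to a logarithm.

## 6 Lower Bound

An algorithm that always plays $x^\star$ has no regret on $f$. A lower bound for a given instance must therefore also involve its perturbations.

**Theorem 6.1 (Local lower bound).** There is $c_0=c_0(d,\lambda,\Gamma)>0$ with the following property. For every $\frac12$-Lipschitz $f$, every $\rho$ satisfying Assumption 3.2, and every algorithm that uses local duels, even one designed for $f$ and $\rho$, some $1$-Lipschitz $f'$ satisfies
$$\mathbb E_{f'}[R(T)]\ge c_0\big(W_f(T)+T\|f'-f\|_\infty\big).$$

**Proof sketch.** Raise one point of a near-extremal packing by a bump that is linear in $D_r$. The information a duel carries about this bump is then at most proportional to its cost. Appendix B gives the proof, along with those of the two corollaries.

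**Corollary 6.2 (Instance optimality).** Let $f$ be $\frac12$-Lipschitz. Let $W_f^\ast(T)$ be the infimum of all $w$ for which some algorithm guarantees $\mathbb E_{f'}[R(T)]\le w+c_0T\|f'-f\|_\infty$ for every $1$-Lipschitz $f'$. Then $W^\ast_f(T)=\tilde\Theta(W_f(T))$. RelayKO attains this order for all $f$ simultaneously.

**Corollary 6.3 (Minimax regret).** Let $0\le d_z\le d$ and $T^{-1/2}\le\ell\le1/2$, and fix $C_z$ above a constant depending on $d$. Over rewards of zooming dimension $d_z$ with constant $C_z$, the minimax regret is
$$\tilde\Theta\Big(T^{\frac{d_z+1}{d_z+2}}+T\,(T\ell^2)^{-1/\max\{d_z,3\}}\Big),$$
whether or not $\rho$ is known. Here the hidden constants may also depend on $C_z$.

## 7 Examples

We evaluate $W_f(T)$ on four landscapes on $[0,1]^2$, modeled on the benchmarks of Sharma et al., with $\ell\ge T^{-1/2}$. Entries are exact up to constants.

| Landscape | $g(x)$ | $d_z$ | $H_f(r)$ | $W_f(T)$ |
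|---|---|---|---|---|
| Sharp peak | $\lVert x\rVert/2$ | 0 | $r^{-1}+r\ell^{-2}$ | $\sqrt T+\ell^{-2}$ |
| Two equal peaks | $\operatorname{dist}(x,\{(0,0),(1,0)\})/2$ | 0 | $r^{-2}\ell^{-2}$ | $(T/\ell)^{2/3}$ |
| Quadratic peak | $\lVert x\rVert^2/4$ | 1 | $r^{-2}+\ell^{-2}$ | $T^{2/3}+\ell^{-2}$ |
| Ridge | $x_1/2$ | 1 | $r^{-2}+r^{-1}\ell^{-2}$ | $T^{2/3}+\sqrt T/\ell$ |

The second row is computed in Appendix B.3. In the other rows $\mathcal S(r)$ is a rectangle, on which $D_r(x,y)\asymp\sqrt r\lceil\|x-y\|/\ell\rceil$, and the entries follow by counting grid points. Landscapes with the same zooming dimension can thus have polynomially different regret.

## 8 Discussion and Future Work

Without a common reference arm, regret depends on the valleys between good arms as well as on the number of good arms. The Agmon complexity captures both effects, and not knowing the transfer function costs only logarithmic factors.

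We have not optimized those factors or the running time. RelayKO also stores polynomially many numbers, whereas logarithmic space suffices with unrestricted duels (Sharma et al., 2026) and with scalar feedback (Zhu and Huang, 2025). It remains open whether $W_f(T)$ is attainable in polylogarithmic space.

# Appendix

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 5.1

Let $p=\lceil\log_2(2/\tau)\rceil$ and $\sigma=\tau/(4p+2)$.

**Tests.** To *test* one link against another, duel both in batches of doubling size. Stop when the confidence intervals for their win probabilities are disjoint or have length at most $\lambda\sigma/2$, and declare the link with the larger estimate to be larger. If the increments differ by $v\ge0$, the answer is correct unless $v\le\sigma$. The test uses $O(L/\max\{\sigma,v\}^2)$ duels.

**The ruler.** Estimate each $\rho(\delta(e_i))$ to within $\lambda\sigma/2$. Reverse the links whose estimate is below $\frac12$, and negate their $m_i$ at the end. Let $e=(y,y')$ have the largest estimate. Then
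$$-\sigma\le\delta(e_i)\le\delta(e)+\sigma\quad\text{for all }i.$$
Any two points of the segment $[y,y']$ form a link.

**Midpoints.** Given $a,b\in[y,y']$, put $\mu=(f(a)+f(b))/2$. Probe a point $z$ by testing $(a,z)$ against $(z,b)$. This labels $z$ either *high*, implying $f(z)\ge\mu-\sigma/2$, or *low*, implying $f(z)\le\mu+\sigma/2$.

Probe $a$ and give $b$ the opposite label, which is valid because $f(b)-\mu=\mu-f(a)$. Bisect between a low and a high point until they are within distance $\sigma$. By the Lipschitz property, the low point $z$ satisfies $|f(z)-\mu|\le2\sigma$.

**Measuring $e_i$.** Maintain points $a,b$ with marks $\alpha<\beta$, starting from $y,y'$ with marks $0,1$. Repeat the following $p$ times. Find a midpoint $z$ as above and mark it $(\alpha+\beta)/2$. Test $(y,z)$ against $e_i$. Replace $b$ by $z$ if $(y,z)$ is declared larger, and replace $a$ by $z$ otherwise.

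By induction, a point $z$ that receives mark $t$ in step $j$ satisfies $|f(z)-f(y)-t\delta(e)|\le2j\sigma$. Also,
$$f(a)-f(y)-\sigma\le\delta(e_i)\le f(b)-f(y)+\sigma$$
throughout. Taking $m_i$ to be the final $\alpha$ gives error at most $2^{-p}+(2p+1)\sigma\le\tau$.

**Regret.** Marked points have gap at most $h+\tau\le2h$. A probe $z$ with $v=|2f(z)-f(a)-f(b)|$ therefore has gap at most $2h+v/2$. Its test costs
$$O\big(L(h+v)/\max\{\sigma,v\}^2\big)=O(Lh/\sigma^2).$$
The other tests and estimates obey the same bound, and there are $O(nL^2)$ in total. ∎

### A.2 Proof of Lemma 5.2

Pad the list with links $(y,y)$, where $y$ is an end of a given link, so that $n=2^k$. This at most doubles $n$, and we take $\Lambda=O(L)$ to be an upper bound on $2(k+1)$. Let $I_0$ be the full list.

For $j=0,\dots,k-1$, run Calibrate on $I_j$ with accuracy
$$\tau_j=\frac{\eta}{CL^{3/2}\sqrt{n2^j}},$$
obtaining a ruler $u_j$ and multiples $m_i$. *Afterwards*, split $I_j$ into pairs and keep one member of each pair, uniformly and independently, to form $I_{j+1}$. Put $\xi_i=-1$ for kept links and $\xi_i=1$ for the others. Define
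$$X_j=2^j\sum_{i\in I_j}\delta_i,\qquad M_j=2^j\sum_{i\in I_j}\xi_im_i.$$
Then $|M_j|\le n$, and
$$X_j-X_{j+1}-M_j\delta(u_j)=2^j\sum_{i\in I_j}\xi_i\big(\delta_i-m_i\delta(u_j)\big).$$
Conditionally on the calibration, the right side is a sum of $n/2^{j+1}$ independent symmetric terms, each bounded by $2^{j+1}\tau_j$. By Hoeffding's inequality, its size is $O(\tau_j\sqrt{n2^jL})\le\eta/(2k+2)$.

Let $u_k$ be the only link of $I_k$ and put $M_k=n$, so that $X_k=M_k\delta(u_k)$. Telescoping gives
$$\Big|\sum_i\delta_i-\sum_{j\le k}M_j\delta(u_j)\Big|\le\eta/2.$$
Since $\big||\delta_i|-|m_i||\delta(u_j)|\big|\le\tau_j$, the same argument applies to absolute values. It gives $\sum_i|\delta_i|\le n\sum_j|\delta(u_j)|+\eta/2$.

Finally, calibrate $u_0,\dots,u_k$ with accuracy $\eta/(2n(k+1))$, obtaining $e$ and multiples $m'_j$. Return $e$ and $M=\sum_jM_jm'_j$. Both inequalities and the bound on $|M|$ follow. Step $j$ costs $\tilde O(n2^{-j}h/\tau_j^2)=\tilde O(n^2h/\eta^2)$, and so does the final calibration. ∎

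### A.3 Proof of Lemma 5.3

**Subdivision.** Consider a link with $G$-values $G_1<G_2$. By continuity, its segment contains points with values $2G_1,4G_1,\dots$ below $G_2$. Inserting them multiplies the weight by at most a constant, by a geometric sum. Hence $w'=O(w)$.

Adjacent links now differ by at most one class, so the nonempty classes are consecutive, and there are $O(L)$ of them. Links in class $a$ have depth at most $h_a$. Also $|M_a|\le\Lambda n_a\le B_a$.

Let $Y_a$ be the total increment of the links in classes at most $a$. Let $(N_a,u_a)$ be the pair held after class $a$, and put $\tau_a=\eta'/B_a$.

**Clipping is safe.** We claim that
$$|Y_a|\le B_a|\delta(u_a)|+C\eta'\qquad(a<a_1).\tag{3}$$
Split the links of classes at most $a$ into maximal runs along the chain. Since $a<a_1$, each run shares an end with a link of higher class. At that end $G>h_a/2$, so $g+r\ge h_a/(2K)$ by (2). For $p,q\ge0$,
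$$|p-q|\sqrt{\max\{p,q\}}\le|p^{3/2}-q^{3/2}|\le\tfrac32|p-q|\sqrt{\max\{p,q\}}.$$
Apply the first inequality to the values of $g+r$ at the ends of each run, telescope, and apply the second to each link. With Lemma 5.2, this gives
$$\sqrt{\frac{h_a}{2K}}\,|Y_a|\le\frac32\sum_{b\le a}\sqrt{h_b}\sum_{i\in\text{class }b}|\delta_i|\le\frac32\sum_{b\le a}\sqrt{h_b}\,\big(\Lambda n_b|\delta(e_b)|+\eta'\big).$$
Calibration multiples lie in $[-1,1]$, so for $b\le a$,
$$|\delta(e_b)|\le|\delta(u_a)|+\sum_{b'\le a}\tau_{b'}\le|\delta(u_a)|+4\tau_a.$$
Moreover $\sum_{b\le a}\sqrt{h_b}\le4\sqrt{h_a}$. Substituting these bounds and the definition of $B_a$ proves (3).

**Accuracy.** Let $E_a=|Y_a-N_a\delta(u_a)|$, so that $E_{a_0}\le\eta'$. By (3), clipping $N_{a-1}$ leaves an error of at most $\max\{E_{a-1},C\eta'\}$. Including class $a$ adds at most $\eta'$, and the calibration adds at most $(B_{a-1}+B_a)\tau_a\le3\eta'$. Therefore $E_{a_1}=O(L\eta')$.

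We have $Y_{a_1}=f(x)-f(y)$ and $|N_{a_1}|\le3B_{a_1}$. By Assumption 3.2, $\rho(\delta(u_{a_1}))-\frac12=\theta\,\delta(u_{a_1})$ for some $\theta\in[\lambda,\Gamma]$. The output is thus within $3\eta'+\Gamma E_{a_1}$ of $\theta Y_{a_1}$. This is at most $\eta$ when the constant defining $\eta'$ is large enough.

**Regret.** Each of the $O(L)$ steps costs $\tilde O(h_aB_a^2/\eta^2)=\tilde O(w^2/\eta^2)$. ∎

### A.4 Proof of Lemma 5.4

At $r=1$, the function $G\equiv2$ satisfies (2). Suppose (2) holds at resolution $r$. Then $A$ contains every grid point with $g\le2r$.

Consider a match with margin $|v|$, and let $q$ be the winner's reward minus the loser's. Lemma 5.3 gives
$$-\eta/\lambda\le q\le(|v|+\eta)/\lambda,\qquad|v|\le\Gamma q+2\kappa\eta.$$
A path of defeats has at most $J$ matches, and $J\eta/\lambda=r/(2\kappa)$. Starting from the grid point nearest to $x^\star$ shows that the champion has gap at most $3r/2$. Summing along the path from any $x\in A$ then gives
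$$g(x)\le\gamma(x)+2r,\qquad\gamma(x)\le\kappa g(x)+r.$$

The first inequality and the Lipschitz property show that the new $G$ is at least $g+r/2$. If $g(z)\ge r$, the old bound $G(z)\le Kg(z)$ persists. If $g(z)<r$, the grid point nearest to $z$ has gap at most $2r$ and so lies in $A$. The new $G(z)$ is then at most $(2\kappa+5)r=Kr/2$. ∎

### A.5 Proof of Theorem 5.5

Work on $\mathcal E$. Fix a round and put $R=\min\{1,2Kr\}$. By (2), $A\subseteq\mathcal S(R)$ and $\widehat D\le\sqrt{2K}\,D_R$.

When $j\ge2$ players are unpaired, Lemma 3.4 shows that the closest two satisfy $\widehat D^2\le Cr^2H_f(R)/j$. Sum over $j$ and over the $O(L)$ stages. The round's total of $w^2$, including a refused match, is at most $CL^2r^2H_f(R)$.

The matches actually played have total at most $Tr^3$. Since $\eta\ge cr/L$, Lemma 5.3 bounds the round's regret by
$$\tilde O(\min\{Tr,H_f(R)\})=\tilde O(W_f(T)).$$
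There are at most $L$ rounds.

A minimizer of $G$ has gap at most $G(x^\star)\le Kr$, so Cleanup costs $O(Tr)$. If a match was refused, then $Tr\le CL^2\min\{TR,H_f(R)\}\le CL^2W_f(T)$. Otherwise $Tr<1\le W_f(T)$. The complement of $\mathcal E$ contributes at most $1$. ∎

## B Proofs for the Lower Bound

### B.1 Proof of Theorem 6.1

Write $W=W_f(T)$. Choose $r\le1$ and an $r$-separated $P\subseteq\mathcal S(r)$ such that, with $s=s_r(P)$,
$$Tr\ge W/2,\qquad|P|s^2/r^2\ge W/2.\tag{4}$$
If $|P|=1$, replace $P$ by $x^\star$ and a point at distance $r/2$ from it, keeping $s=s_0(r)$. Thus $|P|\ge2$ and $P$ is $(r/2)$-separated.

**Step 1: perturbations.** We construct $\varphi_x:\mathcal X\to[0,2r]$ for each $x\in P$. Let $V_x=\{\varphi_x>0\}$, and let $U_x$ be the set of arms whose gap under $f+\varphi_x$ is below $r/16$. We will have:

- (i) $f+\varphi_x$ is $1$-Lipschitz.
- (ii) The sets $U_x$ are disjoint, and $U_x\subseteq V_x$.
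- (iii) Every link $(z,z')$ satisfies $\sum_{x}(\varphi_x(z)-\varphi_x(z'))^2\le C(r/s)^2(g(z)+g(z')+r)$.
- (iv) If $z\in V_x$ and $z'\in V_{x'}$ both lie in $\mathcal S(r/16)$, and $x\ne x'$, then $\|z-z'\|\ge r/4$ and $D_r(z,z')\ge s/1600$.

*Case $s\le400s_0(r)$.* Let $\varphi_x(z)=(r/16+g(z)-\|z-x\|)_+$. Then
$$f+\varphi_x=\max\{f,\ f^\star+r/16-\|\cdot-x\|\},$$
which gives (i) and (ii).

Since $f$ is $\frac12$-Lipschitz, $\varphi_x(z)\le(2r-\|z-x\|/2)_+$. Hence each point lies in at most $17^d$ sets $V_x$. Each $\varphi_x$ is $2$-Lipschitz, so the sum in (iii) is at most $C\min\{r,\ell\}^2\le4Cr^3/s_0(r)^2$, as required.

In (iv), $z$ and $z'$ are within $r/8$ of $x$ and $x'$ respectively. So $\|z-z'\|\ge r/4$ and $D_r(z,z')\ge s_0(r)/4$.

*Case $s>400s_0(r)$.* Let
$$\beta_x(y)=2r\Big(1-\frac{200D_r(x,y)}s\Big)_+,\qquad\varphi_x(z)=\sup_{y\in\mathcal X}\Big(\beta_x(y)-\frac{\|z-y\|}4\Big).$$
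Then $\varphi_x$ is $\frac14$-Lipschitz, which gives (i), and $\varphi_x(x)=2r$. Only points $y$ within $8r$ of $z$ matter in the supremum.

We show that $D_r(x,z)\le s/4$ for $z\in V_x$. There is a point $y$ with $D_r(x,y)<s/200$ and $\|z-y\|<8r$. If $\|x-y\|\le r$, then (1) gives $D_r(x,z)\le81s_0(r)\le s/4$.

Otherwise, put $n=\lceil r/\ell\rceil$. Every chain from $x$ to $y$ has at least $n$ links, and each of its last $n$ links has an end within $r$ of $y$. Therefore $D_r(x,y)\ge n\sqrt{(g(y)+r)/2}$. A straight chain with $8n$ links gives
$$D_r(y,z)\le8n\sqrt{17(g(y)+r)}\le47D_r(x,y).$$
So again $D_r(x,z)\le s/4$.

The sets $V_x$ are therefore at mutual $D_r$-distance at least $s/2$. Together with (1), this gives (iv). It also gives (ii), because $\max(f+\varphi_x)\ge f^\star+r$.

In (iii), at most two terms are nonzero. Given $y$ within $8r$ of $z$, let $y'$ be the coordinatewise projection of $y+z'-z$ onto $\mathcal X$. Then $(y,y')$ is a link and $\|y'-z'\|\le\|y-z\|$. Hence
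$$\varphi_x(z)-\varphi_x(z')\le\sup_y\big(\beta_x(y)-\beta_x(y')\big)\le\frac{400r}s\sqrt{g(z)+g(z')+9r}.$$
Exchanging $z$ and $z'$ proves (iii).

**Step 2: information.** If $\mathbb E_f[R(T)]>\lambda W/4$, take $f'=f$. Assume otherwise.

Let $I_x$ be the KL divergence of the law of the history under $f$ from its law under $f+\varphi_x$. Since $\ell\le\frac12$, all win probabilities lie in $[\lambda/2,1-\lambda/2]$. The chain rule gives
$$I_x\le C\,\mathbb E_f\sum_t(\varphi_x(x_t)-\varphi_x(y_t))^2.$$
Let $F_x$ be the event that $x_t\in U_x$ for more than $T/2$ values of $t$. We find a nonempty $Q\subseteq P$ over which $I_x$ has average at most a constant $C_1$ and $\mathbb P_f(F_x)$ has average at most $\frac12$. Put $k=4\cdot1600^2$.

*Suppose $Tr\le kW$.* Take $Q=P$. By (iii) and (4),
$$\sum_xI_x\le C(r/s)^2(W+Tr)\le C_1|P|.$$
The events $F_x$ are disjoint and $|P|\ge2$, so their average probability is at most $\frac12$.

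*Suppose $Tr>kW$.* The definition of $W$ then forces $H_f(r/k)\le W$. Let $Q$ consist of those $x$ for which $V_x$ misses $\mathcal S(r/k)$, and put $m=|P\setminus Q|$.

If $m\ge2$, choose a point of $V_x\cap\mathcal S(r/k)$ for each $x\notin Q$. By (iv), (4) and $D_{r/k}\ge D_r/\sqrt k$,
$$W\ge H_f(r/k)\ge\frac{mks^2}{1600^2r^2}\ge\frac{2mW}{|P|}.$$
So $m\le|P|/2$, which also holds when $m\le1$. Thus $|Q|\ge|P|/2$.

A duel that contributes to $I_x$ for some $x\in Q$ has an arm with gap above $r/k$. For such a duel, $r\le k(g(x_t)+g(y_t))$. Hence (iii) and (4) give
$$\sum_{x\in Q}I_x\le C(r/s)^2W\le C_1|Q|.$$
For $x\in Q$, the regret under $f$ on the event $F_x$ exceeds $\lambda Tr/(2k)>\lambda W/2$. Markov's inequality gives $\mathbb P_f(F_x)\le\frac12$.

**Step 3: conclusion.** By averaging, some $x\in Q$ has $\mathbb P_f(F_x)+I_x/(4C_1)\le\frac34$. Put $f'=f+\varphi_x$. Data processing gives
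$$3C_1\ge I_x\ge\tfrac14\log\frac1{\mathbb P_{f'}(F_x^c)}-\log2,$$
so $\mathbb P_{f'}(F_x^c)\ge c$. On this event, the regret under $f'$ is at least $\lambda Tr/32$. Finally, $W+T\|f'-f\|_\infty\le4Tr$. ∎

### B.2 Proof of Corollary 6.2

Theorem 6.1 gives $W^\ast_f(T)\ge c_0W_f(T)$. For the converse, let $a=\|f'-f\|_\infty$ and $b\ge1$. Scales $r\le a/b$ contribute at most $Ta/b$ to $W_{f'}(T)$.

For $r>a/b$, put $R=\min\{1,5br\}$. The two gap functions differ by at most $2a$. So $\mathcal S_{f'}(r)\subseteq\mathcal S_f(R)$ and $D_r^{f'}\le\sqrt3\,D_R^f$. Lemma 3.4 gives $H_{f'}(r)\le Cb^{d+2}H_f(R)$. Therefore
$$W_{f'}(T)\le Ta/b+Cb^{d+2}W_f(T).$$
Apply Theorem 5.5 to $f'$, with $b$ polylogarithmic and large enough that the first term contributes at most $c_0Ta$. ∎

### B.3 Proof of Corollary 6.3

**Upper bound.** Put $q=\max\{d_z,3\}$. Let $P\subseteq\mathcal S(r)$ have least norm distance $u\ge r$. Since $P\subseteq\mathcal S(u)$, we have $|P|\le3^dC_zu^{-d_z}$.

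If $u\le\ell$, a single link gives $s_r(P)^2\le3r$. If $u>\ell$, then (1) at scale $u$ gives $s_r(P)^2\le36u^3/\ell^2$, and $u^{3-d_z}\le r^{3-q}$. Including singletons, we obtain
$$H_f(r)=O\big(r^{-1-d_z}+r^{1-q}\ell^{-2}\big).$$
Balance each term against $Tr$ and apply Theorem 5.5.

**Lower bound.** Take $f=-\frac12\operatorname{dist}(\cdot,Z)$ for one of the following sets $Z$.

First let $Z=\{0,(1,0,\dots,0)\}$. Any chain between these points has at least $1/(2\ell)$ links with an end whose first coordinate lies in $[\frac14,\frac34]$. At such an end, $g\ge\frac18$. Hence $H_f(r)\ge c/(r\ell)^2$, and $W_f(T)\ge cT(T\ell^2)^{-1/3}$.

Next let $Z=(\varepsilon\mathbb Z)^d\cap[0,\varepsilon^{1-d_z/d}]^d$ with $\varepsilon\le1$. Then $|Z|\ge\varepsilon^{-d_z}$, so
$$H_f(\varepsilon)\ge\varepsilon^{-d_z}\max\{\varepsilon^{-1},\varepsilon\ell^{-2}\}.$$
This gives $W_f(T)\ge T\varepsilon$ both for $\varepsilon=T^{-1/(d_z+2)}$ and, when $d_z>3$, for $\varepsilon=(T\ell^2)^{-1/d_z}$.

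It remains to check that the reward $f'$ from Theorem 6.1 lies in the class. Each set $Z$ above is covered by $O_d(u^{-d_z})$ balls of radius $u$, for every $u\le1$. If $f'=f$, or if $f'-f$ is $\frac14$-Lipschitz, then $\mathcal S_{f'}(u)$ lies within $4u$ of $Z$.

Otherwise $f'$ is a cone perturbation at some scale $r$. For $u<r/16$, the set $\mathcal S_{f'}(u)$ is a single ball of radius $u$. For larger $u$, it lies in $\mathcal S_f(33u)$. In every case $f'$ has zooming dimension $d_z$, with a constant depending only on $d$. ∎
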